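\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,lmodern}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Vf}{\mathfrak{V}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Div}{\operatorname{div}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\co}{\overline{\operatorname{co}}\,}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\zb}{\boldsymbol{z}}
\newcommand{\yb}{\boldsymbol{y}}

\newtheorem{thm}{Theorem}
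\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem*{hypD}{Hypotheses (D$_p$)}
\newtheorem*{hypS}{Hypotheses (S$_p$)}

\title{Sharp Worst-Case Relaxation Rates for Lipschitz Differential Inclusions in Wasserstein Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we quantify the Relaxation theorem of Bonnet and Frankowska, under their Cauchy--Lipschitz hypotheses and for compactly supported initial measures on $\R^d$. Every relaxed trajectory is approximated in $W_p$, $1\le p<\infty$, by an ordinary trajectory whose velocity is close to a step map with $N$ steps. Up to the $L^1$-modulus of continuity in time of the dynamics, both errors are $O(1/N)$ for $d=1$, $O(\sqrt{\log N}/N)$ for $d=2$ and $O(N^{-1/2-1/d})$ for $d\geq3$. These three orders are optimal in the worst case. We also find the worst-case exponent over autonomous dynamics for each fixed compactly supported initial measure. It equals $\min\{1,1/2+1/D_p\}$, where $D_p$ is the upper quantisation dimension of that measure. For control systems with a fixed compact control set, the approximating controls are piecewise constant.
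\end{abstract}

\section{Introduction}

A large population of interacting agents is commonly described by a curve of probability measures which solves a non-local continuity equation. When the population is steered by one signal shared by all its members, the controller chooses at each time a whole vector field. Bonnet and Frankowska \cite{BF20} modelled this situation by the \textit{differential inclusion}
\[
\partial_t\mu(t)\in-\Div\big(V(t,\mu(t))\mu(t)\big),
\]
where $V(t,\mu)$ is a set of locally Lipschitz vector fields on $\R^d$. Their Relaxation theorem \cite[Theorem 5]{BF20} states that every solution of the convexified inclusion is a uniform limit of solutions of the original one. It was proved in full in \cite{BF21} and extended to measures with unbounded support in \cite{BF24}. These results are qualitative. They rest on Aumann's theorem and do not bound the number of switchings needed to reach a given accuracy.

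Error estimates are available in other settings. For systems with finitely many modes, sum-up rounding gives an error $O(1/N)$ with $N$ steps \cite{SBD}, with a constant that depends on the number of modes. Rounding of this kind is used in \cite{Sol} for a schedule shared by all the inputs of a neural network. The order $N^{-1/2}$ was obtained in \cite{Gra} for discretisations of nonconvex inclusions in $\R^d$. Closest to our setting, Geshkovski and Ruiz-Balet \cite[Theorem 1.2]{GR} obtain the order $N^{-1/2}$ for continuity equations driven by one ReLU neuron, by sampling a relaxed control at random.

Here we determine the optimal order for the inclusions of \cite{BF20}. For $s>0$ and $N\geq1$, set
\begin{equation}\label{eq:rate}
\rho_s(N):=\begin{cases}
N^{-1}&\text{if } s<2,\\
N^{-1}\sqrt{1+\log N}&\text{if } s=2,\\
N^{-1/2-1/s}&\text{if } s>2.
\end{cases}
\end{equation}
Assume the hypotheses of \cite{BF20}, let the initial measure $\mu^0$ have compact support, and let $1\le p<\infty$. Theorem \ref{thm:main} associates with every relaxed trajectory $\mu(\cdot)$ an ordinary trajectory $\mu_N(\cdot)$ with velocity $v_N$, and a step map $w_N$ with at most $N$ steps, such that
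\[
\sup_{t\in[0,T]}W_p(\mu(t),\mu_N(t))+\int_0^T\|v_N(t)-w_N(t)\|_{K}\dd t\le C\big(\rho_d(N)+\omega(T/N)\big).
\]
Here $\|\cdot\|_K$ is the uniform norm on a ball containing all the trajectories, and $\omega$ is the $L^1$-modulus of continuity of $V$ in time. This modulus always tends to zero, so that the estimate contains the Relaxation theorem. It can be dropped when $V$ has bounded variation in time.

Theorem \ref{thm:sharp} shows that $\rho_d$ is the exact worst-case order in every dimension, including the logarithm in the plane, already when $\mu^0$ is uniform on a cube. It also shows that the relevant dimension is that of the population. For \textit{every} compactly supported $\mu^0$, the supremum of the exponents $\alpha$ for which the worst-case error over autonomous dynamics is $O(N^{-\alpha})$ equals
\[
\min\Big\{1,\ \frac12+\frac1{D_p(\mu^0)}\Big\},
\]
where $D_p(\mu^0)$ is the upper quantisation dimension. In all these statements the switching times are free. The lower bounds use systems which depend on $N$ and satisfy the hypotheses with fixed constants.

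The upper bounds rely on discrepancy theory. It is known that random sampling can be beaten in static approximation by convex combinations \cite{Mak,Mat}, and we follow the scheme of \cite{Mat}, which thins a convex combination by repeated partial colourings. For trajectories, all the partial sums must be controlled at once, without losing a logarithm. The planar factor $\sqrt{\log N}$ is analogous to that of the optimal matching theorem \cite{AKT}, and our use of Lipschitz truncation to reach $W_1$ is borrowed from that subject, see \cite{AST}.

\medskip

Section \ref{sec:prelim} gathers notation and the results that we quote. The quantitative Relaxation theorem is proved in Section \ref{sec:relax} and applied to a Mayer problem in Section \ref{sec:Mayer}. Section \ref{sec:sharp} contains the examples which establish sharpness.

\section{Preliminaries}\label{sec:prelim}

We refer to \cite{AGS} for optimal transport and to \cite{AF} for set-valued analysis. An exponent $p\in[1,\infty)$ is fixed throughout.

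Let $\Pcal(K)$ be the set of Borel probability measures on a compact set $K\subset\R^d$, and let $\Pcal_c(\R^d)$ be the union of these sets. We write $\Mcal_p(\mu):=(\int|x|^p\dd\mu)^{1/p}$, and $W_p$ for the Wasserstein distance of order $p$. Recall that
\[
W_p(f_\#\mu,g_\#\mu)\le\|f-g\|_{L^p(\mu)},\qquad
\int\phi\dd(\mu-\nu)\le\Lip(\phi)W_1(\mu,\nu),\qquad W_1\le W_p.
\]
The norm of $C^0(K,\R^d)$ is denoted by $\|\cdot\|_K$, and the corresponding Hausdorff distance by $d_H$. We put $\|F\|_{\BL}:=\sup|F|+\Lip(F)$, both terms being computed on the domain of $F$. Balls are closed. An \textit{$N$-step map} on $[0,T]$ is a map which is constant on each interval of a partition of $[0,T]$ into at most $N$ intervals.

\begin{Def}[see \cite{GL}]
The quantisation errors and the upper quantisation dimension of $\mu\in\Pcal_c(\R^d)$ are
\[
e_n(\mu):=\min_{1\le\#S\le n}\|\dist(\cdot,S)\|_{L^p(\mu)},\qquad
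D_p(\mu):=\inf\Big\{s>0~:~\sup_{n\geq1}n^{1/s}e_n(\mu)<\infty\Big\}.
\]
\end{Def}

If $\mu\in\Pcal(B(0,r))$, the minimum is attained by a subset of $B(0,r)$. A regular grid shows that $e_n(\mu)\le C_d\,r\,n^{-1/d}$, so that $D_p(\mu)\in[0,d]$.

We shall use the following three results. The first is the Gaussian correlation inequality.

\begin{thm}[\cite{Roy}]\label{thm:GCI}
If $\xi$ is a centred Gaussian vector in $\R^n$ and $\Ccal_1,\dots,\Ccal_k$ are closed convex sets symmetric about the origin, then $\Pb(\xi\in\bigcap_i\Ccal_i)\geq\prod_i\Pb(\xi\in\Ccal_i)$.
\end{thm}

The second is a form of Kashin's theorem, realised by random signs. For $z\in\R^M$, we use the normalised norms $|z|_q:=(\frac1M\sum_i|z_i|^q)^{1/q}$, while $|\cdot|$ is the usual Euclidean norm.

\begin{thm}[see \cite{LPRTV}]\label{thm:Kashin}
There is $\kappa\in(0,\frac12]$ such that, whenever $1\le n\le\kappa M$, there exist $\varepsilon_1,\dots,\varepsilon_n\in\{-1,1\}^M$ with
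\[
\kappa|\xi|\le\Big|\sum_k\xi_k\varepsilon_k\Big|_1\le\Big|\sum_k\xi_k\varepsilon_k\Big|_2\le\kappa^{-1}|\xi|\qquad\text{for all }\xi\in\R^n.
\]
\end{thm}

The third is the Lipschitz truncation lemma.

\begin{thm}[see \cite{AcF}]\label{thm:trunc}
For $\phi\in C_c^\infty(\R^d)$ and $\Lambda>0$, there is a function $\tilde\phi$ with $\Lip(\tilde\phi)\le C_d\Lambda$ such that $\{\phi\neq\tilde\phi\}$ has Lebesgue measure at most $C_d\Lambda^{-4}\|\nabla\phi\|_{L^4}^4$.
\end{thm}

\section{Quantitative relaxation in Wasserstein spaces}\label{sec:relax}

Consider $V:[0,T]\times\Pcal_c(\R^d)\rightrightarrows C^0(\R^d,\R^d)$. We denote by $V_K(t,\mu)$ the set of restrictions to $K$ of the elements of $V(t,\mu)$. The set $\co V(t,\mu)$ consists of the fields whose restriction to each compact set $K$ lies in the closed convex hull of $V_K(t,\mu)$.

\begin{Def}[\cite{BF20}]
A $W_p$-continuous curve $\mu:[0,T]\to\Pcal_c(\R^d)$ solves
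\begin{equation}\label{eq:inc}
\partial_t\mu(t)\in-\Div\big(V(t,\mu(t))\mu(t)\big),\qquad\mu(0)=\mu^0,
\end{equation}
if it starts from $\mu^0$ and $\partial_t\mu+\Div(v\mu)=0$ in the sense of distributions for some measurable selection $v(t)\in V(t,\mu(t))$. We call $(\mu,v)$ a trajectory-selection pair. A \textnormal{relaxed trajectory} is a solution of \eqref{eq:inc} with $\co V$ in place of $V$.
\end{Def}

\begin{hypD}
There is $m\in L^1([0,T],\R_+)$, and for each compact $K\subset\R^d$ there are $l_K,L_K\in L^1([0,T],\R_+)$, such that $(i)$ holds and $(ii)$--$(iv)$ hold for almost every $t$.
\begin{enumerate}
\item[$(i)$] For all $\mu\in\Pcal_c(\R^d)$, the map $V_K(\cdot,\mu)$ is measurable and has nonempty closed values.
\item[$(ii)$] $|v(x)|\le m(t)(1+|x|+\Mcal_p(\mu))$ for all $\mu\in\Pcal_c(\R^d)$, $v\in V(t,\mu)$ and $x\in\R^d$.
\item[$(iii)$] $\Lip(v)\le l_K(t)$ for all $\mu\in\Pcal(K)$ and $v\in V_K(t,\mu)$.
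\item[$(iv)$] $d_H(V_K(t,\mu),V_K(t,\nu))\le L_K(t)W_p(\mu,\nu)$ for all $\mu,\nu\in\Pcal(K)$.
\end{enumerate}
\end{hypD}

The hypotheses of \cite{BF20} are (D$_1$), and they imply (D$_p$) for every $p$. For the rest of this section we assume (D$_p$), we fix $B:=B(0,r)$ and $\mu^0\in\Pcal(B)$, and we write $\|\cdot\|_p$ for the norm of $L^p(\mu^0)$. Set
\[
R(t):=\big(r+\tfrac12\big)e^{2\int_0^tm}-\tfrac12,\qquad K:=B(0,R(T)),
\]
\[
a:=1+(1+2R(T))m+l_K+L_K,\qquad A:=\int_0^Ta(t)\dd t.
\]
A measurable map $v:[0,T]\to C^0(K,\R^d)$ will be called \textit{tame} if $\Lip(v(t))\le l_K(t)$ and $|v(t)(x)|\le m(t)(1+|x|+R(t))$ on $K$, for almost every $t$. Then $\|v(t)\|_{\BL}\le a(t)$. Since $R'=m(1+2R)$, a tame field has a flow $X_t:B\to B(0,R(t))$, and $\Lip(X_t)\le e^A$. Measurable selections of $\co V_K(t,\nu(t))$ are tame whenever $\supp\nu(t)\subset B(0,R(t))$ for all $t$.

By the superposition principle \cite[Theorem 3.4]{AC}, a relaxed trajectory is carried by the integral curves of its velocity which start in $B$. The supremum $\varrho(t)$ of their norms satisfies $\varrho(t)\le r+\int_0^tm(1+2\varrho)$, so that $\varrho\le R$. Every relaxed trajectory is therefore the image of $\mu^0$ under the flow of a tame field. As only the values on $K$ matter, we identify selections with their restrictions to $K$, as is done in the proofs of \cite{BF20}, and measurability refers to these restrictions.

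The dependence of $V$ on time is measured by
\begin{equation}\label{eq:omega}
\Delta(t,\tau):=\sup_{\mu\in\Pcal(K)}d_H\big(V_K(t,\mu),V_K(\tau,\mu)\big),\qquad
\omega(h):=\sup_{0\le h'\le\min\{h,T\}}\int_0^{T-h'}\Delta(t,t+h')\dd t.
\end{equation}
The function $\omega$ is nondecreasing, and $\omega(kh)\le k\omega(h)$ for integers $k\geq1$ by the triangle inequality. Moreover,
\begin{equation}\label{eq:omega0}
\omega(h)\longrightarrow0\quad\text{as }h\to0.
\end{equation}
Indeed, for almost every $t$ the sets $V_K(t,\mu)$ are compact by Ascoli's theorem. Thus $t\mapsto V_K(t,\cdot)$ is a measurable map into the separable metric space of continuous maps from the compact space $\Pcal(K)$ to the nonempty compact subsets of $C^0(K,\R^d)$. After an isometric embedding of this space into a separable Banach space, the map is Bochner integrable, because $\Delta(t,\tau)\le a(t)+a(\tau)$. Then \eqref{eq:omega0} is the continuity of translations in $L^1$.

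Finally, we say that $s>0$ is \textit{admissible} for $\mu^0$ if
\begin{equation}\label{eq:adm}
s=d,\qquad\text{or}\qquad s\neq2~\text{ and }~e_n(\mu^0)\le C_0n^{-1/s}\text{ for some $C_0$ and all }n\geq1.
\end{equation}
When $s=d$ we take $C_0:=C_d\,r$. We fix an admissible $s$ and put $\sigma(n):=n\rho_s(n)$. This function is nondecreasing and satisfies
\begin{equation}\label{eq:sigma}
\sigma(M)\le(M/n)^{1/2}\sigma(n)\qquad\text{for }M\geq n\geq1.
\end{equation}
In this section, $C$ denotes constants which depend only on $d,p,r,s,C_0$ and $A$.

\subsection{Sparsification of convex combinations}

Below, $G$ stands for a standard Gaussian vector in the Euclidean space under consideration. We first represent Lipschitz maps by Euclidean vectors.

\begin{lem}\label{lem:lift}
Let $F_1,\dots,F_n:B\to\R^d$ satisfy $\|F_i\|_{\BL}\le1$. There are a finite-dimensional Euclidean space $H$, vectors $h_i\in H$ and a linear map $\Theta:H\to L^p(\mu^0;\R^d)$ such that
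\[
|h_i|\le1,\qquad\Theta h_i=F_i,\qquad\E\|\Theta G\|_p\le C\sigma(n).
\]
\end{lem}

\begin{proof}
For any family $F=(F_i)_{i\le n}$ of bounded Borel maps, let $\Gamma(F)$ be the infimum of $\E\|\Theta G\|_p$ over all $(H,(h_i),\Theta)$ satisfying the first two conditions. It has the following two properties.

(a) If $F_i=\sum_jF_i^j$ is a finite sum and $\theta_j>0$ satisfy $\sum_j\theta_j^2\le1$, then $\Gamma(F)\le\sum_j\theta_j^{-1}\Gamma(F^j)$. To see this, take $H=\bigoplus_jH_j$, $h_i=(\theta_jh_i^j)_j$ and $\Theta=\sum_j\theta_j^{-1}\Theta_j$.

(b) If the $F_i$ span a space $H$ of dimension at most $k$, and $|F_i(x)|\le\delta(x)$ for all $i$ and $x$, then $\Gamma(F)\le C\sqrt k\,\|\delta\|_p$. Indeed, let $\Ccal$ be the convex hull of the $\pm F_i$. By John's theorem, $H$ has a Euclidean norm whose unit ball contains $\Ccal$ and is contained in $\sqrt k\,\Ccal$. Each coordinate of the evaluation at $x$ is then a linear form of norm at most $\sqrt k\,\delta(x)$. Hence $\E|G(x)|^p\le(C\sqrt k\,\delta(x))^p$, and it remains to integrate in $x$.

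Suppose that $s\neq2$, and let $J:=\lfloor\log_2n\rfloor$. For $0\le j\le J$, let $S_j\subset B$ attain $e_{2^j}(\mu^0)$, let $\pi_j:B\to S_j$ be a Borel nearest-point map, and put $\delta_j:=\dist(\cdot,S_j)$. Write
\[
F_i=F_i\circ\pi_0+\sum_{j=1}^J\big(F_i\circ\pi_j-F_i\circ\pi_{j-1}\big)+\big(F_i-F_i\circ\pi_J\big)=:\sum_{j=0}^{J+1}F_i^j.
\]
The family $F^j$ spans a space of dimension at most $d\,2^{j+1}$. For $j=J+1$, this holds because $n\le2^{J+1}$. The three types of terms are bounded pointwise by $1$, $\delta_j+\delta_{j-1}$ and $\delta_J$ respectively. Thus $\Gamma(F^j)\le C2^{j(1/2-1/s)}$ by (b) and \eqref{eq:adm}. We conclude by (a), with $\theta_j=1/(j+2)$ if $s<2$ and $\theta_j=1/(J+3-j)$ if $s>2$.

Suppose now that $s=d=2$. Extend each $F_i$ to a map which is $4r$-periodic in both variables and satisfies $\|F_i\|_{\BL}\le C$. Convolution with the product Jackson kernel gives a trigonometric polynomial $P_i$, of degree at most $k:=\lceil\sqrt n\rceil$ in each variable, such that $\sup|F_i-P_i|\le C/k$ and $\|P_i\|_{\BL}\le C$. By (b), $\Gamma(F-P)\le C\sqrt n/k\le C$. The $P_i$ are bounded in the periodic Sobolev space $H^1$. On trigonometric polynomials of degree at most $k$ with the $H^1$ norm, each coordinate of a point evaluation has squared norm at most
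\[
C\sum_{\zeta\in\mathbb Z^2\cap[-k,k]^2}(1+|\zeta|^2)^{-1}\le C(1+\log n).
\]
As in (b), this gives $\Gamma(P)\le C\sqrt{1+\log n}$. We conclude by (a).
\end{proof}

The next lemma is a partial colouring result for partial sums. Its proof combines the pigeonhole argument of Gluskin and Giannopoulos \cite{Glu,Gia} with a Gaussian version of the linear feedback in the self-balancing walk of \cite{ALS}. For related bounds on signed partial sums, see \cite{Ban,CCSWZ,OAI}.

\begin{lem}\label{lem:colour}
Let $h_1,\dots,h_n$ lie in the unit ball of a finite-dimensional Euclidean space $H$. Let $\|\cdot\|$ be a seminorm on $H$, and let $\Gamma>0$ satisfy $\E\|G\|\le\Gamma$. There is $x\in\{-1,0,1\}^n$ with at least $n/32$ nonzero entries such that
\[
\max_{k\le n}\Big\|\sum_{i\le k}x_ih_i\Big\|\le30\,\Gamma.
\]
\end{lem}

\begin{proof}
For $x\in\R^n$, put $S_k(x):=\sum_{i\le k}x_ih_i$ and $(\Phi x)_i:=x_i+\frac12\langle S_{i-1}(x),h_i\rangle$. The linear map $\Phi$ is triangular with determinant one, and
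\[
\langle\Phi x,x\rangle=|x|^2+\frac14\Big(|S_n(x)|^2-\sum_ix_i^2|h_i|^2\Big)\geq\frac34|x|^2.
\]
Hence $|\Phi x|\geq\frac34|x|$. Let $g$ be distributed according to the standard Gaussian measure $\gamma_n$ on $\R^n$, and let $\xi:=\Phi^{-1}g$. Then
\[
S_i(\xi)=\big(I-\tfrac12h_i\otimes h_i\big)S_{i-1}(\xi)+g_ih_i,
\]
where $g_i$ is independent of $S_{i-1}(\xi)$. Since $2(I-\frac12h\otimes h)^2+h\otimes h\le2I$ when $|h|\le1$, each $S_i(\xi)$ has covariance at most $2I$ by induction. Adding an independent Gaussian vector and using Jensen's inequality, we get $\E\|S_i(\xi)\|\le\sqrt2\,\Gamma$. Thus $\Pb(\|S_i(\xi)\|\le15\Gamma)\geq\frac9{10}$.

Let $\Ccal:=\{x:\max_k\|S_k(x)\|\le15\Gamma\}$, which is closed, convex and symmetric. By Theorem \ref{thm:GCI},
\[
\Big(\frac9{10}\Big)^n\le\Pb(\xi\in\Ccal)=\int_\Ccal\frac{e^{-|\Phi x|^2/2}}{(2\pi)^{n/2}}\dd x\le\Big(\frac43\Big)^n\gamma_n\big(\tfrac34\Ccal\big)\le\Big(\frac43\Big)^n\gamma_n(\Ccal).
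\]
The symmetry of $\Ccal$ implies $\gamma_n(\Ccal+y)\geq e^{-|y|^2/2}\gamma_n(\Ccal)$ for all $y$. Therefore
\[
\sum_{\varepsilon\in\{-1,1\}^n}\gamma_n\big(\Ccal+\tfrac12\varepsilon\big)\geq\Big(\frac{27}{20}e^{-1/8}\Big)^n\geq e^{n/6},
\]
and some point belongs to $\Ccal+\frac12\varepsilon$ for at least $e^{n/6}$ sign vectors $\varepsilon$. A Hamming ball of radius $n/32$ has at most $(32e)^{n/32}<e^{n/6}$ elements. Hence two of these vectors, $\varepsilon$ and $\varepsilon'$, differ in more than $n/32$ places. The vector $x:=\frac12(\varepsilon-\varepsilon')$ belongs to $\Ccal-\Ccal=2\Ccal$, as required.
\end{proof}

\begin{prop}\label{prop:sparse}
For $1\le i\le n$, let $(F_{ik})_k$ be a finite family of maps $B\to\R^d$ with $\|F_{ik}\|_{\BL}\le1$, and let $(\lambda_{ik})_k$ be a probability vector. There are probability vectors $(\lambda'_{ik})_k$, with at most $4n$ nonzero entries in total, such that
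\begin{equation}\label{eq:sparse}
\max_{l\le n}\Big\|\sum_{i\le l}\sum_k(\lambda'_{ik}-\lambda_{ik})F_{ik}\Big\|_p\le C\sigma(n).
\end{equation}
\end{prop}

\begin{proof}
Suppose that $M>4n$ weights are nonzero. Their sum is $n$, so at least $M/2$ of them do not exceed $2n/M$. Group the latter into disjoint pairs sharing the same index $i$, leaving out at most one weight for each $i$. The number $P$ of pairs satisfies $M/8\le P\le M$. List the pairs so that $i$ is nondecreasing.

Let the $j$-th pair have weights $\alpha_j\le\beta_j$, attached to maps $F_j^-$ and $F_j^+$ respectively. Then $\hat F_j:=\alpha_j(F_j^+-F_j^-)$ satisfies $\|\hat F_j\|_{\BL}\le4n/M$. Apply Lemma \ref{lem:lift} to the maps $\frac M{4n}\hat F_j$, and then Lemma \ref{lem:colour} with the seminorm $\|\Theta\,\cdot\|_p$. This gives $x\in\{-1,0,1\}^P$ with at least $P/32$ nonzero entries and
\[
\max_{l\le P}\Big\|\sum_{j\le l}x_j\hat F_j\Big\|_p\le C\frac nM\sigma(M)\le C\Big(\frac nM\Big)^{1/2}\sigma(n),
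\]
where we used \eqref{eq:sigma}. Changing $x$ into $-x$ if necessary, at least $P/64$ entries equal $1$.

Replace $(\alpha_j,\beta_j)$ by $(\alpha_j-x_j\alpha_j,\beta_j+x_j\alpha_j)$. The new weights still form probability vectors, and at most $\frac{511}{512}M$ of them are nonzero. By the ordering of the pairs, each sum $\sum_{i\le l}\sum_k\lambda_{ik}F_{ik}$ changes by at most $C(n/M)^{1/2}\sigma(n)$ in $L^p(\mu^0)$. We repeat this operation until at most $4n$ weights remain. The values of $M$ at which it is performed decrease geometrically and exceed $4n$, so the sum of the factors $(n/M)^{1/2}$ is bounded by an absolute constant.
\end{proof}

\subsection{Relaxation theorem with a prescribed number of steps}

We need a variant of Filippov's estimate \cite[Theorem 4]{BF21} in which the defect is integrated in time before its norm is taken. The proof is the usual iteration.

\begin{lem}\label{lem:Fil}
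Let $\bar v$ be tame with flow $Y$, let $\mu(t):=(Y_t)_\#\mu^0$, and let $g(t)\in V_K(t,\mu(t))$ be a measurable selection. Set
\[
\delta:=\sup_{t\in[0,T]}\Big\|\int_0^t\big(g(\tau)-\bar v(\tau)\big)\circ Y_\tau\dd\tau\Big\|_p.
\]
Then \eqref{eq:inc} has a trajectory-selection pair $(\nu,v)$ with $\sup_tW_p(\mu(t),\nu(t))+\int_0^T\|v-g\|_K\dd t\le C\delta$.
\end{lem}

\begin{proof}
Put $X^{-1}:=Y$ and $v_0:=g$. Given the tame field $v_k$, let $X^k$ be its flow and set $\nu^k(t):=(X_t^k)_\#\mu^0$. Let $v_{k+1}(t)$ be a measurable choice of a point of $V_K(t,\nu^k(t))$ nearest to $v_k(t)$, see \cite[Section 8.2]{AF}. This field is again tame. With $\delta_k(t):=\|X_t^k-X_t^{k-1}\|_p$, hypothesis $(iv)$ and Gr\"onwall's lemma give
\[
\delta_0(t)\le e^A\delta,\qquad\|v_{k+1}(t)-v_k(t)\|_K\le a(t)\delta_k(t),\qquad\delta_{k+1}(t)\le e^A\int_0^ta\,\delta_k\dd\tau.
\]
Hence $\delta_k\le e^A\delta\,(Ae^A)^k/k!$. The sequence $(v_k)$ thus converges in $L^1$ and almost everywhere to a tame field $v$, and $X^k$ converges uniformly to the flow $X$ of $v$. Let $\nu(t):=(X_t)_\#\mu^0$. Then $v(t)\in V_K(t,\nu(t))$ almost everywhere, by $(iv)$ and closedness. The estimate follows by summing over $k$.
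\end{proof}

\begin{thm}[Quantitative Relaxation theorem]\label{thm:main}
Let $1\le p<\infty$, let $V$ satisfy \textnormal{(D$_p$)} and let $\mu^0\in\Pcal(B(0,r))$. Let $s=d$, or more generally let $s$ be admissible in the sense of \eqref{eq:adm}. For every relaxed trajectory $\mu(\cdot)$ and every $N\geq8$, there are a trajectory-selection pair $(\mu_N,v_N)$ of \eqref{eq:inc} and an $N$-step map $w_N:[0,T]\to C^0(K,\R^d)$ such that
\begin{equation}\label{eq:main}
\sup_{t\in[0,T]}W_p(\mu(t),\mu_N(t))+\int_0^T\|v_N(t)-w_N(t)\|_K\dd t\le C\big(\rho_s(N)+\omega(T/N)\big).
\end{equation}
The constant $C$ depends only on $d,p,r,s,C_0$ and $A$. If $V$ does not depend on $(t,\mu)$, one can take $v_N=w_N$.
\end{thm}

\begin{proof}
Let $\bar v(t)\in\co V_K(t,\mu(t))$ be the velocity of $\mu(\cdot)$, and let $Y$ be its flow. Put $n:=\lfloor N/8\rfloor$, $h:=T/n$ and $\eta:=4A/n$.

\textit{Step 1: freezing the velocity sets.} Divide $[0,T]$ into $n$ intervals of length $h$, and draw a uniformly distributed point in each of them. Let $\tau(t)$ be the point drawn in the interval containing $t$. Then
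\[
\E\int_0^T\Delta(t,\tau(t))\dd t\le2\omega(h),\qquad\E\int_0^Ta(\tau(t))\dd t=A.
\]
By Markov's inequality, we can fix the points outside the null set of (D$_p$) so that these two integrals are at most $6\omega(h)$ and $3A$. The function $b(t):=a(t)+a(\tau(t))$ then has integral at most $4A$. Adding at most $n-1$ division points, we obtain consecutive intervals $I_1,\dots,I_{n'}$ with $n'\le2n$, on each of which $\tau(\cdot)$ is constant and $\int_{I_i}b\le\eta$.

Let $t_i$ be the left endpoint of $I_i$, let $\tau_i$ be the value of $\tau(\cdot)$ on $I_i$, and set $V_i:=V_K(\tau_i,\mu(t_i))$. For $t\in I_i$ we have $|Y_t-Y_{t_i}|\le\eta$ on $B$. Hence, for almost every $t\in I_i$,
\begin{equation}\label{eq:beta}
d_H\big(V_K(t,\mu(t)),V_i\big)\le\beta(t):=\Delta(t,\tau(t))+\eta\,a(t),\qquad\text{where}\quad\int_0^T\beta\dd t\le6\omega(h)+\eta A.
\end{equation}
In particular $\dist(\bar v(t),\co V_i)\le\beta(t)$. Since the distance to a convex set is convex and $\beta>0$, there are finitely many $w_{ik}\in V_i$ and a probability vector $(\lambda_{ik})_k$ with
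\begin{equation}\label{eq:average}
\Big\|\int_{I_i}\bar v\dd t-|I_i|\sum_k\lambda_{ik}w_{ik}\Big\|_K\le2\int_{I_i}\beta\dd t.
\end{equation}

\textit{Step 2: the step map.} The maps $F_{ik}:=|I_i|\,w_{ik}\circ Y_{t_i}$ satisfy $\|F_{ik}\|_{\BL}\le e^A|I_i|a(\tau_i)\le e^A\eta$. After rescaling, Proposition \ref{prop:sparse} gives weights $\lambda'_{ik}$, at most $4n'\le N$ of which are nonzero, such that the left-hand side of \eqref{eq:sparse} is at most $C\eta\sigma(N)$. On $I_i$, let $w_N$ take the values $w_{ik}$ one after the other, during times $\lambda'_{ik}|I_i|$. This defines an $N$-step map, and $\|w_N(t)-\bar v(t)\|_{\BL}\le b(t)$.

Let $t\in I_l$ and consider $\int_0^t(w_N-\bar v)(\tau)\circ Y_\tau\dd\tau$. The part of this integral over $I_l$ is bounded by $\eta$. Replacing $Y_\tau$ by $Y_{t_i}$ on each $I_i$ with $i<l$ changes the rest by at most $4A\eta$. By \eqref{eq:average}, the resulting map differs from $\sum_{i<l}\sum_k(\lambda'_{ik}-\lambda_{ik})F_{ik}$ by at most $2\int_0^T\beta$. Therefore
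\begin{equation}\label{eq:defect}
\sup_{t\in[0,T]}\Big\|\int_0^t(w_N-\bar v)(\tau)\circ Y_\tau\dd\tau\Big\|_p\le C\big(\eta\sigma(N)+\omega(h)\big).
\end{equation}

\textit{Step 3: correction.} Let $g(t)$ be a measurable choice of a point of $V_K(t,\mu(t))$ nearest to $w_N(t)$. By \eqref{eq:beta}, $\|g-w_N\|_K\le\beta$, so \eqref{eq:defect} also holds with $g$ in place of $w_N$. Since $n\geq N/16$, we have $\eta\sigma(N)\le C\rho_s(N)$ and $\omega(h)\le16\,\omega(T/N)$. Lemma \ref{lem:Fil} now provides a pair $(\mu_N,v_N)$ satisfying \eqref{eq:main}. If $V$ is constant, then $g=w_N$ and the iteration in Lemma \ref{lem:Fil} is stationary, so that $v_N=w_N$.
\end{proof}

\begin{rmk}
By \eqref{eq:omega0}, letting $N\to\infty$ with $p=1$ recovers \cite[Theorem 5]{BF20}. If $V$ has bounded variation in time with respect to $\Delta$, then $\omega(h)=O(h)$ and the error is $O(\rho_s(N))$. Some term measuring time regularity is needed in general: for $V(t,\mu)=\{f(t)\}$, the left-hand side of \eqref{eq:main} is at least the $L^1$-distance from $f$ to the $N$-step maps.
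\end{rmk}

\section{Switching controls for a Mayer problem}\label{sec:Mayer}

In this section, we consider the controlled equation
\begin{equation}\label{eq:control}
\partial_t\mu(t)+\Div\big(v(t,\mu(t),u(t))\mu(t)\big)=0,\qquad\mu(0)=\mu^0,\qquad u(t)\in U,
\end{equation}
for which Theorem \ref{thm:main} produces controls that are exactly piecewise constant.

\begin{hypS}
The control set $U$ is a compact metric space, independent of $(t,\mu)$. The field $v(t,\mu,u)(x)$ is measurable in $t$ and continuous in $(u,x)$. The single-valued maps $(t,\mu)\mapsto\{v(t,\mu,u)\}$ satisfy \textnormal{(D$_p$)}, with functions $m,l_K,L_K$ and null sets that do not depend on $u$.
\end{hypS}

Under (S$_p$), each measurable control $u$ generates a unique solution $\mu^u$ of \eqref{eq:control}, and the map $V(t,\mu):=v(t,\mu,U)$ satisfies (D$_p$). Define $\tilde\omega$ as in \eqref{eq:omega}, with $\Delta$ replaced by
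\[
\tilde\Delta(t,\tau):=\sup_{\mu\in\Pcal(K),\,u\in U}\|v(t,\mu,u)-v(\tau,\mu,u)\|_K\geq\Delta(t,\tau).
\]
The proof of \eqref{eq:omega0} shows that $\tilde\omega(h)\to0$, and $\tilde\omega=0$ for autonomous systems. Given a final cost $\varphi$, let $\Vcal_N$ be the infimum of $\varphi(\mu^u(T))$ over $N$-step controls. Let $\Vcal_{\mathrm{co}}$ be the infimum of $\varphi(\mu(T))$ over relaxed trajectories. No state constraint is imposed.

\begin{thm}
Assume \textnormal{(S$_p$)}, let $s$ be admissible for $\mu^0\in\Pcal(B(0,r))$, and let $N\geq8$. For every relaxed trajectory $\mu(\cdot)$, there is an $N$-step control $u_N$ such that
\[
\sup_{t\in[0,T]}W_p(\mu(t),\mu^{u_N}(t))\le C\big(\rho_s(N)+\tilde\omega(T/N)\big),
\]
where $C$ depends only on $d,p,r,s,C_0$ and $A$. If $\varphi$ is Lipschitz on $(\Pcal(K),W_p)$, then
\begin{equation}\label{eq:value}
0\le\Vcal_N-\Vcal_{\mathrm{co}}\le C\Lip(\varphi)\big(\rho_s(N)+\tilde\omega(T/N)\big).
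\end{equation}
\end{thm}

\begin{proof}
Carry out Steps 1 and 2 above with $\tilde\Delta$ in place of $\Delta$. Write $w_{ik}=v(\tau_i,\mu(t_i),u_{ik})$, and let $u_N$ equal $u_{ik}$ on the interval allotted to $w_{ik}$. The selection $g(t):=v(t,\mu(t),u_N(t))$ satisfies $\|g-w_N\|_K\le\beta$. We apply Lemma \ref{lem:Fil}, which only requires $\bar v$ to be tame, to the single-valued map $(t,\nu)\mapsto\{v(t,\nu,u_N(t))\}$. The trajectory it provides is $\mu^{u_N}$, which proves the first estimate. Taking the infimum over relaxed trajectories gives \eqref{eq:value}.
\end{proof}

\section{Examples and sharpness of the rates}\label{sec:sharp}

The lower bounds already hold for velocity sets which depend neither on time nor on the state. Let $T=1$, and let $\Vf$ be the class of nonempty sets $V$ of fields $f:\R^d\to\R^d$ with $\|f\|_{\BL}\le1$ which are closed under locally uniform convergence. They satisfy (D$_p$) with $m=l_K=1$, $L_K=0$ and $\omega=0$. Denote by $\mu^w$ the trajectory issued from $\mu^0$ and driven by a step map $w$, and define the \textit{worst-case error}
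\[
\Ecal_N(\mu^0):=\sup_{V\in\Vf}\ \sup_{\mu(\cdot)\text{ relaxed}}\ \inf_{\substack{w:[0,1]\to V\\N\text{-step}}}\ \sup_{t\in[0,1]}W_p(\mu(t),\mu^w(t)).
\]
Theorem \ref{thm:main} gives $\Ecal_N(\mu^0)\le C\rho_s(N)$ for every admissible $s$ and $N\geq8$.

Conversely, lower bounds on $\Ecal_N$ apply to the left-hand side of \eqref{eq:main}, even though $w_N$ need not take its values in $V_K$ there. Indeed, replace each value of $w_N$ by a nearest point of $V_K$. The resulting $N$-step map $w$ satisfies $\|v_N-w\|_K\le2\|v_N-w_N\|_K$, so that $W_p(\mu_N(t),\mu^w(t))\le2e\int_0^1\|v_N-w_N\|_K\dd\tau$ by Gr\"onwall's lemma.

In all our examples, $V$ is finite and $0\in\co V$, and the relaxed trajectory is $\mu(t)\equiv\mu^0$. The simplest one is $V=\{\mathbf e,-\mathbf e\}$ with $\mathbf e:=(1,0,\dots,0)$. Some step lasts at least $1/N$, and during it the barycentre of $\mu^w$ moves by at least $1/N$. Hence
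\begin{equation}\label{eq:trivial}
\Ecal_N(\mu^0)\geq\frac1{2N}\qquad\text{for every }\mu^0\in\Pcal_c(\R^d).
\end{equation}

The next example acts on many small parts of the population at once. We denote by $3Q$ the cube concentric with $Q$ and three times as large. Cubes are half-open.

\begin{prop}\label{prop:one}
Let $\mu^0\in\Pcal_c(\R^d)$, and let $Q_1,\dots,Q_M$ be cubes of side $\ell\le1$, parallel to the axes, such that the $3Q_i$ are disjoint. Suppose that $\mu^0(Q_i)\geq\alpha>0$ and $\mu^0(3Q_i)\le\Lambda\mu^0(Q_i)$ for all $i$. If $1\le N\le\kappa M/2$, there is a finite $V\in\Vf$ with $0\in\co V$ such that every $N$-step map $w:[0,1]\to V$ satisfies
\[
W_p(\mu^w(1),\mu^0)\geq c\,\ell\,(M\alpha)^{1/p}N^{-1/2},
\]
where $c>0$ depends only on $d,p$ and $\Lambda$.
\end{prop}

\begin{proof}
Fix $\psi\in C_c^\infty((-\frac32,\frac32)^d)$ with $\psi(x)=\langle\mathbf e,x\rangle$ on $[-1,1]^d$. Put $\psi_i(x):=\ell\psi((x-x_i)/\ell)$, where $x_i$ is the centre of $Q_i$. Let $\varepsilon_1,\dots,\varepsilon_n$ be given by Theorem \ref{thm:Kashin} with $n:=2N$, and set
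\[
f_k:=\theta\ell\sum_{i=1}^M\varepsilon_k(i)\nabla\psi_i,\qquad\bar f:=\frac1n\sum_kf_k,\qquad V:=\{f_k-\bar f~:~k\le n\}.
\]
We choose $\theta=\theta(d)\in(0,\frac14]$ so that $V\in\Vf$. Label each step of $w$ by an index $k$. Let $\xi_k$ be the total duration of the steps labelled $k$, minus $1/n$. At least $N$ labels are unused, so $|\xi|\geq1/(2\sqrt N)$. Also $\sum_k|\xi_k|\le2$.

On $3Q_i$, all the fields are multiples of $\nabla\psi_i$. The time-one map of $w$ therefore preserves $3Q_i$, and coincides there with the flow of $\nabla\psi_i$ at time
\[
z_i:=\theta\ell\sum_k\xi_k\varepsilon_k(i),\qquad|z_i|\le\ell/2.
\]
The function $\psi_i$ is nondecreasing along this flow, and it changes by exactly $z_i$ for points starting in $Q_i$. Let $\nu:=\mu^w(1)$, let $\gamma$ be a $W_p$-optimal plan between $\mu^0$ and $\nu$, and let $E_i:=\{(x,y):x\in3Q_i\text{ or }y\in3Q_i\}$. As $\nu(3Q_i)=\mu^0(3Q_i)$, we have $\gamma(E_i)\le2\Lambda\mu^0(Q_i)$. By H\"older's inequality,
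\[
|z_i|\,\mu^0(Q_i)\le\Big|\int\psi_i\dd(\nu-\mu^0)\Big|\le C\int_{E_i}|x-y|\dd\gamma\le C\mu^0(Q_i)^{1-1/p}\Big(\int_{E_i}|x-y|^p\dd\gamma\Big)^{1/p}.
\]
Each pair $(x,y)$ lies in at most two of the $E_i$, so $\alpha\sum_i|z_i|^p\le CW_p^p(\nu,\mu^0)$. It remains to observe that $|z|_p\geq|z|_1\geq\kappa\theta\ell|\xi|$.
\end{proof}

For the uniform measure on a square, this example only gives the order $1/N$. The logarithm appears when the controller has to serve all the scales between $1$ and $N^{-1/2}$.

\begin{prop}\label{prop:plane}
Let $\mu^0$ be the Lebesgue measure on $\Omega:=[0,1]^2$. There is $c>0$ such that, for every $N\geq1$, some finite $V\in\Vf$ with $0\in\co V$ satisfies
\[
\sup_{t\in[0,1]}W_1(\mu^w(t),\mu^0)\geq c\,\rho_2(N)\qquad\text{for all $N$-step maps }w:[0,1]\to V.
\]
\end{prop}

\begin{proof}
\textit{Step 1: the fields.} Fix $\psi\in C_c^\infty((0,1)^2)$ with $\int|\nabla\psi|^2=1$. Given an integer $b\geq2$, let $\Qcal_j$ be the partition of $\Omega$ into $b^{2j}$ squares $Q$ of side $b^{-j}$, with lower left corners $x_Q$. For $z\in\R^{\Qcal_j}$, set
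\[
\Psi_j[z](x):=\sum_{Q\in\Qcal_j}z_Q\,b^{-j}\psi\big(b^j(x-x_Q)\big).
\]
Then $\int\nabla\Psi_j[z]\cdot\nabla\Psi_j[z']=\langle z,z'\rangle_2$, the scalar product associated with $|\cdot|_2$. For $i<j$, moving both derivatives onto $\Psi_i[z]$ gives
\[
\Big|\int\nabla\Psi_i[z]\cdot\nabla\Psi_j[z']\Big|\le C_\psi\,b^{i-j}|z|_2|z'|_2.
\]
For a sequence $\zb=(z_1,\dots,z_J)$ with $z_j\in\R^{\Qcal_j}$, write $\Psi[\zb]:=\sum_j\Psi_j[z_j]$ and $|\zb|^2:=\sum_j|z_j|_2^2$. By the Cauchy--Schwarz inequality, we can fix $b$, independently of $J$, so large that $\kappa b^2\geq2$ and
\begin{equation}\label{eq:orth}
\Big|\int\nabla\Psi[\zb]\cdot\nabla\Psi[\zb']-\sum_j\langle z_j,z'_j\rangle_2\Big|\le\frac{\kappa^2}2|\zb||\zb'|.
\end{equation}
In particular $\|\nabla\Psi[\zb]\|_{L^2}\le2|\zb|$.

Increasing $N$ by a factor at most $b^2$, we may assume that $N=b^{2J}$ with $J\geq1$. For $1\le j\le J$, let $n_j:=\lfloor\kappa b^{2j}\rfloor$, and let $(\varepsilon_{jk})_{k\le n_j}$ be given by Theorem \ref{thm:Kashin} with $M=b^{2j}$. Note that $\sum_jn_j\le N$. Set
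\[
f_{jk}:=\theta b^{-j}\nabla\Psi_j[\varepsilon_{jk}],\qquad\lambda_j:=\frac1{Jn_j}\le\frac12,\qquad\bar f:=\sum_{j,k}\lambda_jf_{jk},\qquad V:=\{f_{jk}-\bar f\}_{j,k}.
\]
In the rest of the proof, the constants $c,C$ do not depend on $\theta$, $N$ or $w$. The elements of $V$ satisfy $\|f\|_{\BL}\le C\theta$, and we take $\theta>0$ so small that this bound is at most $\frac14$.

\textit{Step 2: the linearised error.} Label each step of $w$ by a pair $(j,k)$. Let $\xi_{jk}(t)$ be the time spent on the label $(j,k)$ before $t$, minus $\lambda_jt$. Then $\sum_{j,k}|\xi_{jk}(t)|\le2$ and
\[
\int_0^tw\dd\tau=\nabla\Psi[\zb(t)],\qquad\text{where}\quad z_j(t):=\theta b^{-j}\sum_k\xi_{jk}(t)\varepsilon_{jk}.
\]
Let $P_{jk}$ be one plus twice the number of steps labelled $(j,k)$, so that $\sum_{j,k}P_{jk}\le3N$. The function $\xi_{jk}$ has at most $P_{jk}$ affine pieces, whose slopes are at least $\lambda_j$ in absolute value. A piece of length $\ell$ contributes at least $\lambda_j^2\ell^3/12$ to $\int\xi_{jk}^2$, whence $\int_0^1\xi_{jk}^2\geq\lambda_j^2/(12P_{jk}^2)$. By Theorem \ref{thm:Kashin} and H\"older's inequality,
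\[
\int_0^1|\zb(t)|^2\dd t\geq c\theta^2\sum_{j,k}\frac{b^{-2j}\lambda_j^2}{P_{jk}^2}\geq\frac{c\theta^2}{N^2}\Big(\sum_jn_j\big(b^{-2j}\lambda_j^2\big)^{1/3}\Big)^3\geq\frac{c\theta^2J}{N^2},
\]
where we used $n_jb^{-2j}\geq\kappa/2$. Thus
\begin{equation}\label{eq:Z}
Z:=\max_{t\in[0,1]}|\zb(t)|\geq c\,\theta\rho_2(N).
\end{equation}

\textit{Step 3: a smooth test function.} Let $X_t$ be the flow of $w$. Since $\Lip(w(t))\le C\theta\le\frac14$, we have
\[
\|X_t-\id-\nabla\Psi[\zb(t)]\|_{L^2}\le C\theta\max_\tau\|X_\tau-\id\|_{L^2},
\]
and consequently $\max_\tau\|X_\tau-\id\|_{L^2}\le3Z$. Fix a time $t^*$ at which the maximum in \eqref{eq:Z} is attained, and write $X:=X_{t^*}$ and $\zb:=\zb(t^*)$. Then
\begin{equation}\label{eq:flow}
\|X-\id\|_{L^2}\le3Z,\qquad\|X-\id-\nabla\Psi[\zb]\|_{L^2}\le C\theta Z,\qquad\Lip(X-\id)\le e^{1/4}-1\le\tfrac12.
\end{equation}
Put $c_j:=|z_j|_2/Z$ and $y_j:=c_j\operatorname{sign}(z_j)$, where signs are taken entrywise in $\{-1,1\}$. Let $\phi:=\Psi[\yb]$. We have $|\yb|^2=\sum_jc_j^2=1$, and $|z_j|_1\geq\kappa^2|z_j|_2$ by Theorem \ref{thm:Kashin}. Hence \eqref{eq:orth} gives $\int\nabla\phi\cdot\nabla\Psi[\zb]\geq\kappa^2Z/2$. Furthermore, $\|\nabla\phi\|_{L^2}\le2$ and
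\[
\|\nabla^2\phi\|_{L^\infty}\le C\sum_jb^jc_j\le\frac{C\theta}Z\sum_{j,k}|\xi_{jk}(t^*)|\le\frac{C\theta}Z.
\]
Taylor's formula and \eqref{eq:flow} now yield
\begin{equation}\label{eq:test}
\int_\Omega(\phi\circ X-\phi)\dd x\geq\frac{\kappa^2}2Z-C\theta Z\geq\frac{\kappa^2}4Z,
\end{equation}
once $\theta$ is fixed small enough, independently of $N$ and $w$.

\textit{Step 4: truncation.} Consider the martingale formed by the averages of $\nabla\phi$ over the squares of $\Qcal_i$, $i\geq0$. It starts at zero and converges to $\nabla\phi$. The field $\nabla\Psi_j[y_j]$ has mean zero on each square of $\Qcal_j$, and its Lipschitz constant is at most $Cc_jb^j$. The increment of the martingale between levels $i$ and $i+1$ is therefore bounded by $C\sum_{j\le i}c_jb^{j-i}$. By Young's convolution inequality, the squares of these bounds have sum at most $C$. Azuma's inequality then gives $\|\nabla\phi\|_{L^4}\le C$.

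Let $\tilde\phi$ be given by Theorem \ref{thm:trunc}, and put $\chi:=\phi-\tilde\phi$. The gradient of $\chi$ vanishes almost everywhere outside a set $E$ with $|E|\le C\Lambda^{-4}$, so that
\[
\|\nabla\chi\|_{L^2}\le\|\nabla\phi\|_{L^4}|E|^{1/4}+C\Lambda|E|^{1/2}\le C/\Lambda.
\]
By \eqref{eq:flow}, the maps $\id+\tau(X-\id)$, $\tau\in[0,1]$, are diffeomorphisms with Jacobian at least $\frac14$. Integrating along segments, first for mollifications of $\chi$, we obtain
\[
\int_\Omega|\chi\circ X-\chi|\dd x\le2\|\nabla\chi\|_{L^2}\|X-\id\|_{L^2}\le CZ/\Lambda.
\]
Choose the constant $\Lambda$ so that the right-hand side is at most $\kappa^2Z/8$. By \eqref{eq:test},
\[
C\Lambda\,W_1(\mu^w(t^*),\mu^0)\geq\int_\Omega(\tilde\phi\circ X-\tilde\phi)\dd x\geq\frac{\kappa^2}8Z.
\]
Together with \eqref{eq:Z}, this proves the proposition.
\end{proof}

\begin{thm}[Sharpness]\label{thm:sharp}
Let $d\geq1$ and $1\le p<\infty$.
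\begin{enumerate}
\item[$(a)$] If $\mu^0$ is the Lebesgue measure on $[0,1]^d$, there are $c,C>0$, depending only on $d$ and $p$, such that
\[
c\,\rho_d(N)\le\Ecal_N(\mu^0)\le C\rho_d(N)\qquad\text{for all }N\geq8.
\]
\item[$(b)$] For every $\mu^0\in\Pcal_c(\R^d)$, with the convention $1/0=+\infty$,
\[
\limsup_{N\to\infty}\frac{\log\Ecal_N(\mu^0)}{\log N}=-\min\Big\{1,\ \frac12+\frac1{D_p(\mu^0)}\Big\}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
$(a)$ The upper bound is Theorem \ref{thm:main}. The lower bound is \eqref{eq:trivial} if $d=1$, and Proposition \ref{prop:plane} if $d=2$. For $d\geq3$, divide the unit cube into $M=k^d$ equal cubes $3Q_i$, where $k:=\lceil(2N/\kappa)^{1/d}\rceil$. Then apply Proposition \ref{prop:one} with $\ell=1/(3k)$, $M\alpha=3^{-d}$ and $\Lambda=3^d$.

$(b)$ Every $s>D_p(\mu^0)$ with $s\neq2$ is admissible, so Theorem \ref{thm:main} gives the inequality ``$\le$''. If $D_p(\mu^0)\le2$, the reverse inequality follows from \eqref{eq:trivial}. Otherwise, fix $2<s<s'<D_p(\mu^0)$. It suffices to find $c>0$ such that $\Ecal_N(\mu^0)\geq cN^{-1/2-1/s}$ for infinitely many $N$. To locate suitable cubes, we use the link between quantisation and dyadic moment sums found in \cite{KNZ}, and we prove the part that we need.

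Set $q:=s/(s+p)$ and $q':=s'/(s'+p)$, so that $q<q'<1$. For $j\geq0$, let $\Dcal_j$ be the family of dyadic cubes of side $2^{-j}$ with positive $\mu^0$-measure. It has at most $C2^{jd}$ elements. Put $\varpi(Q):=2^{-jp}\mu^0(Q)$ for $Q\in\Dcal_j$. We claim that
\begin{equation}\label{eq:diverge}
\sum_{j\geq0}\sum_{Q\in\Dcal_j}\varpi(Q)^{q'}=+\infty.
\end{equation}
If not, then for each $t\in(0,1]$ at most $Ct^{-q'}$ cubes satisfy $\varpi(Q)>t$. Start from $\Dcal_0$ and subdivide cubes as long as $\varpi(Q)>t$. We end with at most $Ct^{-q'}$ cubes which carry $\mu^0$ and satisfy $\varpi(Q)\le t$. Their centres show that $e_n(\mu^0)^p\le Ct^{1-q'}$ whenever $n\geq Ct^{-q'}$. Hence $e_n(\mu^0)\le Cn^{-1/s'}$, which contradicts $s'<D_p(\mu^0)$.

By \eqref{eq:diverge}, the inner sum is at least $j^{-2}$ for infinitely many $j$. Since $\varpi\le2^{-jp}$ on $\Dcal_j$, these $j$ satisfy
\begin{equation}\label{eq:large}
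\sum_{Q\in\Dcal_j}\varpi(Q)^q\geq j^{-2}\,2^{jp(q'-q)}.
\end{equation}
Let $\Lambda:=(2\cdot3^d)^{1/q}$. By the subadditivity of $t\mapsto t^q$,
\[
\sum_{Q\in\Dcal_j}\mu^0(3Q)^q\le3^d\sum_{Q\in\Dcal_j}\mu^0(Q)^q.
\]
The cubes with $\mu^0(3Q)>\Lambda\mu^0(Q)$ thus account for at most half of the sum in \eqref{eq:large}. Split the other cubes into $3^d$ classes according to their position modulo $3$. Within each class the cubes $3Q$ are disjoint, and one class accounts for at least a fraction $\frac123^{-d}$ of that sum. List its cubes as $Q_1,Q_2,\dots$ by nonincreasing mass.

If $\varpi(Q_M)^q<1/M$ for every $M$, the contribution of this class is at most $C(1+j)$. This is incompatible with \eqref{eq:large} for large $j$. Hence $\varpi(Q_M)\geq M^{-1/q}$ for some $M$, and necessarily $M\geq2^{jpq}$. Apply Proposition \ref{prop:one} to $Q_1,\dots,Q_M$, with $\ell=2^{-j}$, $\alpha=\mu^0(Q_M)$ and $N:=\lfloor\kappa M/2\rfloor$. Since $1-1/q=-p/s$, we obtain
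\[
\Ecal_N(\mu^0)\geq c\big(M\varpi(Q_M)\big)^{1/p}N^{-1/2}\geq cM^{-1/s}N^{-1/2}\geq cN^{-1/2-1/s}.
\]
The constants do not depend on $j$, and $N\to\infty$ as $j\to\infty$.
\end{proof}

\begin{rmk}
Proposition \ref{prop:one} concerns the final time, and a finite set $V$ defines a control system satisfying \textnormal{(S$_p$)}. Taking $\varphi:=W_p(\cdot,\mu^0)$ with $\mu^0$ uniform on the cube shows that the order $\rho_d(N)$ in \eqref{eq:value} is also optimal in the worst case when $d\geq3$.
\end{rmk}

\section{Future work}

We have not treated the distance $W_\infty$, measures with unbounded support, or switching times prescribed in advance. For a general measure, Theorem \ref{thm:sharp}-$(b)$ gives the exponent but not the lower-order factors, and it would be interesting to identify these when $D_p(\mu^0)=2$. Finally, Lemma \ref{lem:colour} relies on a pigeonhole argument, and a numerical use of our estimates would require a constructive replacement for it.

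{\footnotesize
\begin{thebibliography}{99}

\bibitem{AcF} E.~Acerbi and N.~Fusco. Semicontinuity problems in the calculus of variations. \textit{Arch. Rational Mech. Anal.} 86, 1984.

\bibitem{AKT} M.~Ajtai, J.~Koml\'os and G.~Tusn\'ady. On optimal matchings. \textit{Combinatorica} 4, 1984.

\bibitem{ALS} R.~Alweiss, Y.~P.~Liu and M.~Sawhney. Discrepancy minimization via a self-balancing walk. \textit{Proc. STOC}, 2021. arXiv:2006.14009.

\bibitem{AC} L.~Ambrosio and G.~Crippa. Continuity equations and ODE flows with non-smooth velocity. \textit{Proc. Roy. Soc. Edinburgh Sect. A} 144, 2014.

\bibitem{AGS} L.~Ambrosio, N.~Gigli and G.~Savar\'e. \textit{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2008.

\bibitem{AST} L.~Ambrosio, F.~Stra and D.~Trevisan. A PDE approach to a 2-dimensional matching problem. \textit{Probab. Theory Related Fields} 173, 2019.

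\bibitem{AF} J.-P.~Aubin and H.~Frankowska. \textit{Set-Valued Analysis}. Birkh\"auser, 1990.

\bibitem{Ban} W.~Banaszczyk. On series of signed vectors and their rearrangements. \textit{Random Structures Algorithms} 40, 2012.

\bibitem{BF20} B.~Bonnet and H.~Frankowska. Mean-field optimal control of continuity equations and differential inclusions. arXiv:2009.06467, 2020.

\bibitem{BF21} B.~Bonnet and H.~Frankowska. Differential inclusions in Wasserstein spaces: the Cauchy--Lipschitz framework. \textit{J. Differential Equations} 271, 2021. arXiv:2007.08906.

\bibitem{BF24} B.~Bonnet-Weill and H.~Frankowska. Carath\'eodory theory and a priori estimates for continuity inclusions in the space of probability measures. \textit{Nonlinear Anal.} 247, 2024. arXiv:2302.00963.

\bibitem{CCSWZ} D.~Cai, X.~Chen, W.~Shu, H.~Wang and G.~Zou. Revisit the partial coloring method: prefix Spencer and sampling. arXiv:2408.13756, 2024.

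\bibitem{GR} B.~Geshkovski and D.~Ruiz-Balet. Constructive conditional normalizing flows. arXiv:2602.08606, 2026.

\bibitem{Gia} A.~Giannopoulos. On some vector balancing problems. \textit{Studia Math.} 122, 1997.

\bibitem{Glu} E.~D.~Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. \textit{Math. USSR-Sb.} 64, 1989.

\bibitem{GL} S.~Graf and H.~Luschgy. \textit{Foundations of Quantization for Probability Distributions}. Lecture Notes in Math. 1730, Springer, 2000.

\bibitem{Gra} G.~Grammel. Towards fully discretized differential inclusions. \textit{Set-Valued Anal.} 11, 2003.

\bibitem{KNZ} M.~Kesseb\"ohmer, A.~Niemann and S.~Zhu. Quantization dimensions of compactly supported probability measures via R\'enyi dimensions. \textit{Trans. Amer. Math. Soc.} 376, 2023.

\bibitem{LPRTV} A.~E.~Litvak, A.~Pajor, M.~Rudelson, N.~Tomczak-Jaegermann and R.~Vershynin. Euclidean embeddings in spaces of finite volume ratio via random matrices. \textit{J. Reine Angew. Math.} 589, 2005.

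\bibitem{Mak} Y.~Makovoz. Random approximants and neural networks. \textit{J. Approx. Theory} 85, 1996.

\bibitem{Mat} J.~Matou\v{s}ek. Improved upper bounds for approximation by zonotopes. \textit{Acta Math.} 177, 1996.

\bibitem{OAI} OpenAI. The Euclidean Steinitz--Bergstr\"om theorem. Preprint, github.com/openai/math, 2026.

\bibitem{Roy} T.~Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. \textit{Far East J. Theor. Stat.} 48, 2014.

\bibitem{SBD} S.~Sager, H.~G.~Bock and M.~Diehl. The integer approximation error in mixed-integer optimal control. \textit{Math. Program.} 133, 2012.

\bibitem{Sol} M.~Soltanalian. When can depth replace precision? A resource theory of quantized neural computation. arXiv:2607.23390, 2026.

\end{thebibliography}
}

\end{document}
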